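# Removing the weights, to any accuracy, from sufficient weighted horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Weighted linear complementarity problem; Modulus-based methods; Column $\mathcal W$-property; Handicap; Global convergence

## Abstract

Mezzadri wrote the weighted horizontal linear complementarity problem (WHLCP) as a modulus-based system with fractional terms and exponentially many solutions, and obtained locally convergent methods. We show that a solvable WHLCP with a sufficient pair of matrices reduces to a single piecewise linear modulus-based system, that is, to an unweighted problem. The only error is a prescribed relative error $\varepsilon$ in the weights. The reduction preserves the column $\mathcal W$-property and does not increase the handicap. It uses about $\log_2\log_2R+\frac12\log_2(1/\varepsilon)$ moduli per positive weight, where $R$ bounds the scaled variables. This is optimal up to an additive constant among piecewise linear encodings of the weighted complementarity condition.

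Under the column $\mathcal W$-property, a safeguarded non-smooth Newton's method solves the new system in finitely many steps from any start. For column $H_+$-sets, we also give globally convergent splitting methods for the exact WHLCP. Finally, for solvable rational problems with a sufficient pair, solving weighted problems to accuracy $\varepsilon$ is polynomial-time equivalent to solving unweighted ones. It takes time polynomial in the input size, $\log(1/\varepsilon)$ and the optimized handicap.

## 1. Introduction

### 1.1. Formulation of the problem

Given $A,B\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and a weight vector $w\ge0$, the WHLCP asks for $\xi,\eta\in\mathbb R^n$ with

$$A\xi-B\eta=q,\qquad \xi\ge0,\quad\eta\ge0,\qquad \xi\circ\eta=w. \tag{1}$$

The case $w=0$ is the horizontal linear complementarity problem (HLCP). If also $B=I$, we get the standard linear complementarity problem (LCP).

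Potra introduced weighted problems to model equilibria [1] and extended their theory to sufficient matrices [2]. Chi, Gowda and Tao studied existence and uniqueness [3]. Algorithms have generally been carried over from the unweighted case one at a time, each with its own analysis. Examples are smoothing Newton methods [4] and interior-point methods [2,5].

As in the unweighted theory [6], the interior-point bounds are polynomial in the *handicap* $\kappa$, which can be exponential in the input size. Two recent advances address this for unweighted problems. E.-Nagy and Végh [7] replaced $\kappa$ by its infimum over diagonal scalings. Ma, Végh and Vladu [8] obtained a square-root dependence on $\kappa$.

### 1.2. Aim and novelty

An HLCP is equivalent to a system that is linear in $x$ and $|x|$ [9,10]. Mezzadri extended this formulation to (1) [11, Theorem 1]. If $w$ has $p$ zero entries, his system contains the terms $w_i/(4x_i)$ and has $2^{n-p}$ solutions when (1) has one. It is not an HLCP, so the unweighted theory does not apply to it. The convergence results [11, Theorems 3–9] are local.

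Our main result, Theorem 1 in Section 2, gives a formulation without fractional terms which *is* an HLCP. It inherits the column $\mathcal W$-property and then has exactly one solution. Neither its handicap nor its optimized handicap exceeds that of $\{A,B\}$. The theorem covers all solvable problems with a sufficient pair, including those without a strictly feasible point. The price is a relative error $\varepsilon$ in the weights and a logarithmic factor in the dimension. Theorem 2 shows that any piecewise linear encoding of $\xi\circ\eta=w$ must pay this price.

The construction folds a hyperbola repeatedly onto itself. Folding is the idea behind the polyhedral approximation of the second-order cone by Ben-Tal and Nemirovski [12]. Related constructions with binary variables approximate non-convex quadratic constraints [13,14]. Our contribution is to write the folds as complementarity conditions which preserve the matrix classes of complementarity theory.

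Sections 3 and 4 give global counterparts of the local convergence theorems of [11], for modified iterations. Section 5 proves the polynomial-time equivalence and extends the bound of [7] to arbitrary weights.

### 1.3. Definitions and notation

Absolute values, inequalities and the product $\circ$ act entrywise. We assume that $w_i=0$ for $i\le p$ and $w_i>0$ for $i>p$. A pair $(\xi,\eta)\ge0$ with $A\xi-B\eta=q$ is *feasible*. It is an *$\varepsilon$-solution* if, in addition,

$$(1-\varepsilon)w\le\xi\circ\eta\le w .$$

Thus the linear equations and the zero-weight conditions hold exactly.

**Definition 1.** A *column representative* of $\{A,B\}$ is a matrix whose $j$-th column is that of $A$ or that of $B$, for each $j$. The pair has the *column $\mathcal W$-property* if all representatives have non-zero determinants of the same sign.

By [15, Theorem 2], this property is equivalent to each of the following:

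- the HLCP has a unique solution for every $q$;
- $AD_1+BD_2$ is non-singular for all diagonal $D_1,D_2\ge0$ such that $D_1+D_2$ has positive diagonal.

It also implies that (1) has a unique solution [3, Theorem 3]. We have $\xi\circ\eta\le0$ exactly when $\xi=Dz$ and $\eta=-(I-D)z$ for a vector $z$ and a diagonal $D$ with $0\le D\le I$. Hence the column $\mathcal W$-property is equivalent to

$$A\xi=B\eta,\quad \xi\circ\eta\le0\quad\Longrightarrow\quad \xi=\eta=0. \tag{2}$$

When it holds, we write $\chi$ for the maximum of $\|(AD+B(I-D))^{-1}\|_\infty$ over these $D$.

**Definition 2.** For $\kappa\ge0$, let $\varphi_\kappa(t)=t+4\kappa\max\{t,0\}$. Consider the condition

$$A\xi=B\eta\quad\Longrightarrow\quad\sum_i\delta_i\,\varphi_\kappa(\xi_i\eta_i)\ge0. \tag{3}$$

The *handicap* $\kappa(A,B)$ is the least $\kappa$ for which (3) holds with all $\delta_i=1$. The *optimized handicap* $\kappa^*(A,B)$ is the infimum of the $\kappa$ for which (3) holds with some $\delta>0$. The pair is *sufficient* if its handicap is finite.

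For the pair $\{M,I\}$ these are the usual notions for a matrix $M$ [6,7,16]. The column $\mathcal W$-property implies sufficiency. Indeed, by (2), $\sum_i\max\{\xi_i\eta_i,0\}$ has a positive minimum on the unit sphere of the subspace $A\xi=B\eta$.

**Remark 1.** A sufficient HLCP can be put in standard form. Taking $\eta=-\xi$ in (3) shows that $\det(A+B)\ne0$. Expanding this determinant one column at a time, and always keeping a non-zero term, we find a non-singular representative. For rational data this takes polynomial time. Solving for the corresponding variables gives an LCP.

The products $\xi_i\eta_i$ are unchanged. So the matrix of this LCP has the same two handicaps, and it is a P-matrix if (2) holds. A feasible LCP with a sufficient matrix is solvable [16,17]. Therefore a feasible sufficient HLCP is solvable.

## 2. The piecewise linear modulus-based formulation

### 2.1. A single weight

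Fix $R\ge2$ and $0<\varepsilon\le1/4$. Set

$$k_1=\lceil\log_2\log_2R\rceil,\qquad k=k_1+\lceil\tfrac12\log_2(1/\varepsilon)\rceil,$$

$$\lambda_j=2^{2^{k_1-j}}\quad(0\le j\le k_1),\qquad \lambda_j=1+2^{k_1-j}\quad(k_1<j\le k).$$

These numbers exceed 1 and satisfy

$$\lambda_0\ge R,\qquad\lambda_{j-1}\le\lambda_j^2,\qquad(\lambda_k-1)^2\le\varepsilon. \tag{4}$$

Let $c_j=(\lambda_j+\lambda_j^{-1})/2$ and $d_j=(\lambda_j-\lambda_j^{-1})/2$. A *chain* consists of real numbers $s_0,\dots,s_k$, $x_0,\dots,x_k$ and $y_0,\dots,y_{k-1}$ such that

$$s_j=c_js_{j-1}-d_jy_{j-1},\qquad x_j=c_jy_{j-1}-d_js_{j-1},\qquad j=1,\dots,k. \tag{5}$$

With $\alpha_j=s_j+x_j$ and $\beta_j=s_j-x_j$, these equations read

$$\alpha_j=\frac{s_{j-1}+y_{j-1}}{\lambda_j},\qquad\beta_j=\lambda_j(s_{j-1}-y_{j-1}). \tag{6}$$

The chain is *folded* if $y_j=|x_j|$ for all $j<k$. In that case

$$\alpha_j=\frac{\max\{\alpha_{j-1},\beta_{j-1}\}}{\lambda_j},\qquad\beta_j=\lambda_j\min\{\alpha_{j-1},\beta_{j-1}\}. \tag{7}$$

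**Lemma 1.**

*(i) Every chain satisfies*

$$\alpha_0\beta_0=s_k^2-x_k^2+\sum_{j=0}^{k-1}(y_j^2-x_j^2).$$

*(ii) A folded chain with $s_k=1$ has $\alpha_0\beta_0\le1$. If also $\alpha_0,\beta_0\le R$, then $\alpha_0,\beta_0>0$ and $\alpha_0\beta_0\ge1-\varepsilon$.*

*(iii) Let $\alpha,\beta>0$ and $\alpha\beta=1$. There is a folded chain with $s_k=1$ and $(\alpha_0,\beta_0)=t(\alpha,\beta)$ for some $t\in(0,1]$. There is also a chain with $s_k=1$, $(\alpha_0,\beta_0)=(\alpha,\beta)$ and $y_j\ge|x_j|$ for all $j<k$.*

**Proof.** (i) Multiplying the equations (6) gives $s_j^2-x_j^2=s_{j-1}^2-y_{j-1}^2$. Summing over $j$ proves the claim.

(ii) By (7), the product $\alpha_j\beta_j$ does not depend on $j$. It equals $1-x_k^2\le1$. In particular, $\min\{\alpha_j,\beta_j\}\le1$ for all $j$.

Suppose that $\alpha_0,\beta_0\le R$. We claim that $\alpha_j,\beta_j\le\lambda_j$ for all $j$. This holds for $j=0$. If it holds for $j-1$, then (4) and (7) give $\alpha_j\le\lambda_{j-1}/\lambda_j\le\lambda_j$ and $\beta_j\le\lambda_j$.

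For $j=k$ we obtain $1+|x_k|\le\lambda_k$. Hence $x_k^2\le\varepsilon$, which gives $\alpha_0\beta_0\ge1-\varepsilon$ and $\beta_k>0$. By (7), $\beta_j>0$ implies $\alpha_{j-1},\beta_{j-1}>0$. So $\alpha_0,\beta_0>0$.

(iii) The folded chain starting at $(\alpha,\beta)$ has $\alpha_k,\beta_k>0$ and $\alpha_k\beta_k=1$. Hence $s_k\ge1$. Dividing the whole chain by $s_k$ proves the first claim. For the second, instead increase $y_{k-1}$ by $(s_k-1)/d_k$ and recompute $s_k,x_k$ from (5). ∎

### 2.2. The system and its properties

We attach one chain to each positive weight. Let

$$N=p+(n-p)k.$$

Let $x\in\mathbb R^N$ have entries $x_i$ for $i\le p$ and $x_{ij}$ for $i>p$, $0\le j<k$. Index $y\in\mathbb R^N$ in the same way. Define affine functions of $(x,y)$ by

$$s_{ik}=1,\qquad s_{i,j-1}=\frac{s_{ij}+d_jy_{i,j-1}}{c_j}\qquad(i>p,\ j=k,\dots,1),$$

$$\begin{aligned}\xi_i&=y_i+x_i,&\eta_i&=y_i-x_i&&(i\le p),\\ \xi_i&=w_i(s_{i0}+x_{i0}),&\eta_i&=s_{i0}-x_{i0}&&(i>p).\end{aligned} \tag{8}$$

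Impose the $N$ linear equations

$$A\xi-B\eta=q,\qquad x_{ij}=c_jy_{i,j-1}-d_js_{i,j-1}\quad(i>p,\ 1\le j<k). \tag{9}$$

If we define $x_{ik}$ by the last formula with $j=k$, each index $i>p$ carries a chain with $(\alpha_0,\beta_0)=(\xi_i/w_i,\eta_i)$.

Let $\Gamma$ be diagonal, with entry 1 at the positions $i\le p$ and $w_i$ at the positions $(i,j)$. In the variables $u=\Gamma(y+x)$ and $v=y-x$, the system (9) takes the form $\hat Au-\hat Bv=\hat q$ with $\hat A,\hat B\in\mathbb R^{N\times N}$. Requiring $y=|x|$ gives the HLCP

$$\hat Au-\hat Bv=\hat q,\qquad u,v\ge0,\qquad u\circ v=0, \tag{10}$$

or, equivalently, the modulus-based system

$$(\hat A\Gamma+\hat B)x=(\hat B-\hat A\Gamma)|x|+\hat q. \tag{11}$$

**Theorem 1.**

*(I) For every $w\ge0$, $R\ge2$ and $\varepsilon\in(0,1/4]$,*

$$\kappa(\hat A,\hat B)\le\kappa(A,B),\qquad\kappa^*(\hat A,\hat B)\le\kappa^*(A,B).$$

*If $\{A,B\}$ has the column $\mathcal W$-property, so does $\{\hat A,\hat B\}$, and (11) has exactly one solution.*

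*(II) Let $\kappa(A,B)\le\kappa<\infty$ and let (1) be solvable. Let $(\xi^0,\eta^0)$ be any feasible pair with $\xi_i^0,\eta_i^0>0$ for $i>p$. Suppose that*

$$R\ge\max\Big\{\frac{G}{w_i\eta_i^0},\frac{G}{\xi_i^0}\Big\}\ \text{ for all }i>p,\qquad G=(1+4\kappa)\sum_{i=1}^n(w_i+\xi_i^0\eta_i^0). \tag{12}$$

*Then (11) is solvable. Each of its solutions gives, through (8) with $y=|x|$, an $\varepsilon$-solution of (1).*

*(III) Under the column $\mathcal W$-property, every $\varepsilon$-solution $(\xi,\eta)$ and the solution $(\xi^*,\eta^*)$ of (1) satisfy*

$$\|(\xi,\eta)-(\xi^*,\eta^*)\|_\infty\le(1+\chi\|A-B\|_\infty)\,\|w\|_\infty^{1/2}\,\varepsilon .$$

**Proof.** (I) Let $\hat Au=\hat Bv$. This is the system (8)–(9) with $q=0$ and with $s_{ik}=0$ in place of $s_{ik}=1$. The associated pair satisfies $A\xi=B\eta$, and $(\xi_i,\eta_i)=(u_i,v_i)$ for $i\le p$. Since $u_{ij}v_{ij}=w_i(y_{ij}^2-x_{ij}^2)$, Lemma 1(i) gives

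$$\sum_{j=0}^{k-1}u_{ij}v_{ij}=\xi_i\eta_i+w_ix_{ik}^2\ \ge\ \xi_i\eta_i\qquad(i>p). \tag{13}$$

The function $\varphi_\kappa$ is subadditive and increasing. Hence

$$\sum_j\varphi_\kappa(u_{ij}v_{ij})\ge\varphi_\kappa(\xi_i\eta_i).$$

So if (3) holds for $\{A,B\}$, it holds for $\{\hat A,\hat B\}$ with the same $\kappa$ and with $\delta_i$ repeated along the $i$-th chain. This proves both inequalities.

Now assume (2), and suppose also that $u\circ v\le0$. By (13), $\xi\circ\eta\le0$, so $\xi=\eta=0$. For $i>p$, (13) then forces every $u_{ij}v_{ij}$ to vanish, that is, $|y_{ij}|=|x_{ij}|$. By (8), $s_{i0}=x_{i0}=0$. Induction in (5) shows that the whole chain vanishes. Thus $u=v=0$, and $\{\hat A,\hat B\}$ satisfies (2). Therefore (10) and (11) are uniquely solvable.

(II) Take a solution $(\xi^*,\eta^*)$ of (1). For each $i>p$, apply the second claim of Lemma 1(iii) to $(\xi_i^*/w_i,\eta_i^*)$. For $i\le p$, set $(u_i,v_i)=(\xi_i^*,\eta_i^*)$. This gives a feasible pair for (10). By (I) and Remark 1, (10) is solvable.

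Let $(\xi,\eta)$ come from any solution of (11). Set

$$\pi_i=(\xi_i-\xi_i^0)(\eta_i-\eta_i^0),\qquad g_i=w_i+\xi_i^0\eta_i^0 .$$

By Lemma 1(ii), $\xi_i\eta_i\le w_i$ for all $i$. Call an index $i>p$ *large* if $\xi_i>Rw_i$ or $\eta_i>R$. Every index that is not large, including each $i\le p$, has $\xi_i,\eta_i\ge0$ and hence $\pi_i\le g_i$.

Suppose that $i>p$ and $\xi_i>Rw_i$. By (12), $\xi_i\eta_i^0>G\ge g_i$, so $\xi_i>\xi_i^0$. There are two cases:

- if $\eta_i\ge0$, expanding $\pi_i$ gives $\pi_i\le g_i-\xi_i\eta_i^0$;
- if $\eta_i<0$, then $\pi_i\le-(\xi_i-\xi_i^0)\eta_i^0\le g_i-\xi_i\eta_i^0$.

The case $\eta_i>R$ is symmetric. So every large index has $\pi_i<g_i-G\le0$. If such an index $i$ existed, we would have

$$\sum_l\varphi_\kappa(\pi_l)<(1+4\kappa)\sum_{l\ne i}g_l+g_i-G\le0 .$$

This contradicts (3), because $A(\xi-\xi^0)=B(\eta-\eta^0)$. Hence no index is large, and Lemma 1(ii) shows that $(\xi,\eta)$ is an $\varepsilon$-solution.

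(III) Choose $h\ge0$ with $(\xi+h)\circ(\eta+h)=w$. Since $w_i\ge(\sqrt{\xi_i\eta_i}+h_i)^2$,

$$h_i\le(1-\sqrt{1-\varepsilon})\sqrt{w_i}\le\varepsilon\sqrt{w_i}.$$

The non-negative pairs $(\xi_i+h_i,\eta_i+h_i)$ and $(\xi_i^*,\eta_i^*)$ have the same product. So $(\xi+h-\xi^*)\circ(\eta+h-\eta^*)\le0$, and we can write

$$\xi+h-\xi^*=Dz,\qquad\eta+h-\eta^*=-(I-D)z$$

with $D$ diagonal and $0\le D\le I$. Then $(AD+B(I-D))z=(A-B)h$. Hence $\|z\|_\infty\le\chi\|A-B\|_\infty\|h\|_\infty$, and the bound follows. ∎

**Remark 2.** Under the column $\mathcal W$-property there is no need to evaluate (12). One can solve (11), test whether the result is an $\varepsilon$-solution, and square $R$ if it is not. Each squaring adds one modulus per positive weight.

**Example 1.** The values $R=2^{1024}$ and $\varepsilon=10^{-16}$ match the range and accuracy of double precision. They give $k=10+27=37$.

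### 2.3. Optimality of the number of moduli

Let $m=n-p\ge1$. In this subsection, vectors contain only the $m$ components with positive weight. Set

$$\mathcal B=\{(\xi,\eta):\ 0<\xi_i\le Rw_i,\ 0<\eta_i\le R\text{ for all }i\}.$$

An *encoding with $K$ moduli* is an affine image $\mathcal S$ of the solution set of a system of linear equations and inequalities in $x$, $|x|$ and any further variables, where $x\in\mathbb R^K$. The affine map may act on all these quantities. We require that:

- (a) every point of $\mathcal S\cap\mathcal B$ satisfies $(1-\varepsilon)w\le\xi\circ\eta\le w$;
- (b) for every $\tau\in[-\ln R,\ln R]^m$, some point of $\mathcal S\cap\mathcal B$ has $\xi_i/(w_i\eta_i)=e^{2\tau_i}$ for all $i$.

Condition (b) says that no part of the hyperbolas inside $\mathcal B$ is left out. By Lemma 1(ii)–(iii), our chains form an encoding with $mk$ moduli. The lower bound uses the midpoint argument of [18].

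**Theorem 2.** *Every encoding has $K\ge m(k-4)$.*

**Proof.** Fixing the signs of $x$ shows that $\mathcal S\cap\mathcal B$ is a union of at most $2^K$ convex sets. Take a grid of spacing $3\sqrt\varepsilon$ in $[-\ln R,\ln R]^m$ with at least $\big(2\ln R/(3\sqrt\varepsilon)\big)^m$ nodes. For each node choose a point as in (b).

Consider two nodes with $\tau_i\ne\tau_i'$. Let $P,P'\ge1-\varepsilon$ be the values of $\xi_i\eta_i/w_i$ at their points. At the midpoint, this quantity equals

$$\frac{P+P'+2\sqrt{PP'}\cosh(\tau_i-\tau_i')}{4}\ge(1-\varepsilon)\Big(1+\frac{9\varepsilon}{4}\Big)>1 .$$

By (a), the two points cannot lie in the same convex set. So $2^K$ is at least the number of nodes. Finally, $2^k<4\log_2R/\sqrt\varepsilon$ gives

$$\frac{2\ln R}{3\sqrt\varepsilon}>\frac{\ln2}{6}\,2^k>2^{k-4}.\qquad∎$$

Letting $\varepsilon\to0$ shows that no exact encoding has finitely many moduli. The theorem concerns encodings of the weighted condition alone. It does not cover reductions that exploit particular $A$, $B$ and $q$.

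## 3. A globally convergent non-smooth Newton's method

For $\sigma\in\{-1,1\}^N$, let $x(\sigma)$ solve (11) with $|x|$ replaced by $\sigma\circ x$. The system (11) is affine on each orthant. So $x(\sigma)$ is the non-smooth Newton iterate from any point with sign pattern $\sigma$. We first show that, as in [11], a step needs a linear system of order only $n$.

**Lemma 2.** *If $\{A,B\}$ has the column $\mathcal W$-property, then $x(\sigma)$ exists and is unique. It can be computed with one linear system of order $n$ and $O(n^2+N)$ further operations.*

**Proof.** Fix $i>p$ and omit this index along the chain. Set $t_k=1$ and $t_{j-1}=(\lambda_jt_j)^{\sigma_{j-1}}>0$. With $y_j=\sigma_jx_j$, (6) shows that $\alpha_j/t_j+t_j\beta_j$ does not depend on $j$. So $s_k=1$ is equivalent to $\alpha_0/t_0+t_0\beta_0=2$. In other words,

$$\xi_i=w_it_0(1+z_i),\qquad\eta_i=(1-z_i)/t_0$$

for some real $z_i$. Put $\bar\xi_i=(D_1)_{ii}=w_it_0$ and $\bar\eta_i=(D_2)_{ii}=1/t_0$.

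For $i\le p$, put $z_i=x_i$, $\bar\xi_i=\bar\eta_i=0$, $(D_1)_{ii}=1+\sigma_i$ and $(D_2)_{ii}=1-\sigma_i$. With these diagonal matrices, $A\xi-B\eta=q$ becomes

$$(AD_1+BD_2)z=q-A\bar\xi+B\bar\eta .$$

The matrix is non-singular. Once $z$ is known, (5) gives the remaining entries of $x(\sigma)$. ∎

Since (10) is an HLCP, we can use the safeguard of Júdice and Pires [19].

**Method 1.** *Choose any $\sigma\in\{-1,1\}^N$, set $\nu=N+1$, and repeat the following steps.*

1. *Compute $x=x(\sigma)$ and $V=\{l:\sigma_lx_l<0\}$. Stop if $V$ is empty.*
2. *If $|V|<\nu$, set $\nu=|V|$ and reverse $\sigma_l$ for all $l\in V$, which is the full Newton update. Otherwise reverse $\sigma_l$ only for $l=\min V$.*

**Theorem 3.** *Let $\{A,B\}$ have the column $\mathcal W$-property. From every starting pattern, Method 1 finds the solution of (11) in at most $(N+1)2^N$ iterations. If (12) holds, the result gives an $\varepsilon$-solution of (1).*

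**Proof.** The vector $x(\sigma)$ corresponds to a complementary basic solution of (10). Its $l$-th basic variable is a positive multiple of $\sigma_lx_l$. So an empty $V$ gives the solution.

The full update occurs at most $N$ times. The remaining iterations form at most $N+1$ runs of Murty's least-index method. For a P-matrix LCP, that method terminates from any complementary basis and never repeats a basis [20]. This applies to (10) by Theorem 1(I) and Remark 1, so each run visits at most $2^N$ patterns. The last claim is Theorem 1(II). ∎

## 4. Globally convergent matrix splitting methods

### 4.1. Formulation of the method

A splitting method updates one component at a time, so it can work on the exact hyperbola. Let $A$ and $B$ have positive diagonals. We use the smoothed modulus of Chen and Harker [21], scaled by these diagonals:

$$\xi_i(t)=\frac{\sqrt{t^2+a_{ii}b_{ii}w_i}+t}{a_{ii}},\qquad\eta_i(t)=\frac{\sqrt{t^2+a_{ii}b_{ii}w_i}-t}{b_{ii}} .$$

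This maps $\mathbb R$ bijectively onto the non-negative pairs with product $w_i$. Set $f_{ij}(t)=\frac12(a_{ij}\xi_j(t)-b_{ij}\eta_j(t))$. Since $f_{ii}(t)=t$, problem (1) is equivalent to

$$x_i+\sum_{j\ne i}f_{ij}(x_j)=q_i/2,\qquad i=1,\dots,n. \tag{14}$$

**Method 2.** *Choose $x^{(0)}\in\mathbb R^n$ and $\omega>0$. The SOR iteration is*

$$x_i^{(l+1)}=(1-\omega)x_i^{(l)}+\omega\Big(\frac{q_i}2-\sum_{j<i}f_{ij}(x_j^{(l+1)})-\sum_{j>i}f_{ij}(x_j^{(l)})\Big).$$

*The relaxed Jacobi iteration uses $x^{(l)}$ in both sums.*

For $w=0$, iterations of this kind were studied by Mezzadri and Galligani [22].

### 4.2. Convergence analysis

Let $T_A$ and $T_B$ have zero diagonals and off-diagonal entries $|a_{ij}|/a_{jj}$ and $|b_{ij}|/b_{jj}$, respectively. Let $\rho$ be the largest spectral radius of a column representative of $\{T_A,T_B\}$.

The condition $\rho<1$ means that $\{A,B\}$ is a *column $H_+$-set*: every representative is an H-matrix with positive diagonal. Such matrices have positive determinants, so (14) then has a unique solution $x^*$.

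**Theorem 4.** *Let $\{A,B\}$ be a column $H_+$-set and let $0<\omega<2/(1+\rho)$. For every $q$, $w\ge0$ and $x^{(0)}$, both iterations satisfy*

$$\limsup_{l\to\infty}\|x^{(l)}-x^*\|^{1/l}\le|1-\omega|+\omega\rho<1 .$$

**Proof.** Take any $\rho'>\rho$ with $r:=|1-\omega|+\omega\rho'<1$. There is a vector $\mu>0$ with

$$\mu^TT_A\le\rho'\mu^T,\qquad\mu^TT_B\le\rho'\mu^T .$$

We recall the standard argument (cf. [23]). Add a small positive constant to all entries of $T_A$ and $T_B$, keeping the spectral radii of all representatives below $\rho'$. Let $\mu$ be the left Perron vector of a representative with the largest spectral radius. If some column violated the required inequality, inserting it would strictly increase that spectral radius.

Let $e^{(l)}=x^{(l)}-x^*$. The square root in $\xi_j(t)$ and $\eta_j(t)$ is 1-Lipschitz in $t$. So there is a number $\theta\in[0,1]$, depending on $j$ and $l$ but not on $i$, such that

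$$f_{ij}(x_j^{(l)})-f_{ij}(x_j^*)=\Big(\theta\frac{a_{ij}}{a_{jj}}+(1-\theta)\frac{b_{ij}}{b_{jj}}\Big)e_j^{(l)} .$$

Let the columns of $T^{(l)}$ be the same convex combinations of the columns of $T_A$ and $T_B$. Then $\mu^TT^{(l)}\le\rho'\mu^T$. Write $T^{(l)}=T_1^{(l)}+T_2^{(l)}$, where $T_1^{(l)}$ is the strictly lower triangular part for SOR and is zero for Jacobi. We obtain

$$(I-\omega T_1^{(l+1)})|e^{(l+1)}|\le(|1-\omega|I+\omega T_2^{(l)})|e^{(l)}| .$$

Moreover,

$$\mu^T(|1-\omega|I+\omega T_2^{(l)})\le\mu^T(rI-\omega T_1^{(l)})\le r\mu^T(I-\omega T_1^{(l)}).$$

Hence $E_l=\mu^T(I-\omega T_1^{(l)})|e^{(l)}|$ satisfies $E_{l+1}\le rE_l$. Since $\omega\rho'\le r$, we also have $E_l\ge(1-r)\mu^T|e^{(l)}|$. So the limit superior is at most $r$. Letting $\rho'$ decrease to $\rho$ completes the proof. ∎

**Remark 3.** For $w>0$, the local Theorems 4 and 6 of [11] assume, besides conditions on the parameters, that $\langle A\rangle+\langle B\rangle\operatorname{diag}(\eta_i^*/\xi_i^*)$ is an M-matrix. Here $\langle\cdot\rangle$ denotes the comparison matrix. For a single $q$, this is weaker than $\rho<1$. However, the ratios $\eta_i^*/\xi_i^*$ take all positive values as $q$ varies. By continuity, assuming the condition for every $q$ forces $\rho\le1$. So, apart from the boundary case $\rho=1$, Theorem 4 covers every pair for which that hypothesis holds for all $q$.

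## 5. Computational complexity

Let $A,B,q,w$ be rational with total encoding length $L$, and let $\varepsilon=4^{-r}$ for an integer $r\ge1$. We use two results of E.-Nagy and Végh for a rational sufficient matrix $M$:

- its handicap is at most $2^{O(\operatorname{length}(M))}$ [7, Theorem 1.2];
- a solvable rational LCP with matrix $M$ can be solved in time polynomial in its encoding length and linear in one plus the optimized handicap of $M$ [7, Theorem 1.5].

**Theorem 5.** *Let $\{A,B\}$ be sufficient and let (1) be solvable. In time polynomial in $L$ and $\log(1/\varepsilon)$, one can construct a solvable LCP of order*

$$p+(n-p)\big(\tfrac12\log_2(1/\varepsilon)+O(\log L)\big)$$

*and an affine map sending each of its solutions to an $\varepsilon$-solution of (1). The matrix of this LCP has handicap at most $\kappa(A,B)$ and optimized handicap at most $\kappa^*(A,B)$. It is a P-matrix if $\{A,B\}$ has the column $\mathcal W$-property.*

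**Proof.** By Remark 1 and [7, Theorem 1.2], $\log(1+\kappa(A,B))$ is bounded by a polynomial in $L$.

Consider the linear program that maximizes $t\le1$ over feasible pairs with $\xi_i,\eta_i\ge t$ for $i>p$. Its value is positive because (1) is solvable. Like every rational linear program with a finite optimum, it has an optimal solution of polynomial encoding length. Use this solution as $(\xi^0,\eta^0)$.

It follows that (12) holds with $R=2^{L^c}$ for an absolute constant $c$. Neither the handicap nor $(\xi^0,\eta^0)$ has to be computed. With this choice, $k=r+O(\log L)$, and each $\lambda_j$ has $O(L^c+r)$ bits. The coefficients of the functions $s_{ij}$ are products of at most $k+1$ numbers of the form $d_l$ or $1/c_l$. So (10) can be written down in polynomial time. Remark 1 converts it into an LCP, and Theorem 1 gives the stated properties. ∎

**Corollary 1.** *For solvable rational problems with a sufficient pair and arbitrary weights $w\ge0$:*

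*(i) an $\varepsilon$-solution can be computed in time $(1+\kappa^*(A,B))\cdot\operatorname{poly}(L,\log(1/\varepsilon))$;*

*(ii) $\varepsilon$-solutions of all such problems can be computed in time $\operatorname{poly}(L,\log(1/\varepsilon))$ if and only if all solvable sufficient LCPs can be solved in polynomial time.*

*The equivalence (ii) also holds between WHLCPs with the column $\mathcal W$-property and P-matrix LCPs.*

**Proof.** For (i), apply [7, Theorem 1.5] to the LCP of Theorem 5. Theorem 5 also gives one direction of each equivalence. For the other direction, take $w=0$ and $B=I$, so that every $\varepsilon$-solution is exact. ∎

**Remark 4.** The gain of (i) over bounds polynomial in $\kappa$ can be exponential: there are triangular matrices with entries $0,\pm1$ for which $\kappa^*=0$ and $\kappa=2^{\Omega(n)}$ [7]. Other bounds that depend only on the order and the handicap apply to the LCP of Theorem 5 as well. For example, the bound of [8] for a constant-factor reduction of the duality gap becomes $O(\min\{\sqrt N(1+\kappa),N^{9/8}\sqrt{1+\kappa}\})$ iterations.

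## 6. Conclusions

A solvable sufficient WHLCP can be replaced, to any relative accuracy in the weights, by an ordinary modulus-based system. The replacement keeps the column $\mathcal W$-property and does not increase either handicap. Among encodings of the weighted condition, it is optimal up to four moduli per weight. Polynomial-time results for P-matrix or sufficient LCPs therefore carry over to weighted problems. We have also obtained a globally convergent Newton's method under the column $\mathcal W$-property, and globally convergent splitting methods for column $H_+$-sets.

The worst-case bound for Method 1 is exponential, and we have not tested the methods numerically. Polynomial-time solvability under the column $\mathcal W$-property alone is not settled here. By Corollary 1, it is equivalent to the same question for the P-matrix LCP.

## References

[1] F.A. Potra, Weighted complementarity problems – a new paradigm for computing equilibria, SIAM J. Optim. 22 (2012) 1634–1654.

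[2] F.A. Potra, Sufficient weighted complementarity problems, Comput. Optim. Appl. 64 (2016) 467–488.

[3] X. Chi, M.S. Gowda, J. Tao, The weighted horizontal linear complementarity problem on a Euclidean Jordan algebra, J. Glob. Optim. 73 (2019) 153–169.

[4] J. Tang, H. Zhang, A nonmonotone smoothing Newton algorithm for weighted complementarity problem, J. Optim. Theory Appl. 189 (2021) 679–715.

[5] X. Chi, Y. Yang, J.-S. Chen, Complexity analysis of a predictor-corrector interior-point algorithm for $P_*(\kappa)$-weighted linear complementarity problems, J. Ind. Manag. Optim. 21 (2025) 731–750.

[6] M. Kojima, N. Megiddo, T. Noma, A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Springer, 1991.

[7] M. E.-Nagy, L.A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.

[8] H. Ma, L.A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

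[9] Z.-Z. Bai, Modulus-based matrix splitting iteration methods for linear complementarity problems, Numer. Linear Algebra Appl. 17 (2010) 917–933.

[10] F. Mezzadri, E. Galligani, Modulus-based matrix splitting methods for horizontal linear complementarity problems, Numer. Algorithms 83 (2020) 201–219.

[11] F. Mezzadri, A modulus-based framework for weighted horizontal linear complementarity problems, Appl. Math. Comput. 495 (2025) 129313.

[12] A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, Math. Oper. Res. 26 (2001) 193–205.

[13] H. Dong, Y. Luo, Compact disjunctive approximations to nonconvex quadratically constrained programs, preprint, 2018.

[14] B. Beach, R. Hildebrand, J. Huchette, Compact mixed-integer programming formulations in quadratic optimization, J. Glob. Optim. 84 (2022) 869–912.

[15] R. Sznajder, M.S. Gowda, Generalizations of $P_0$- and P-properties; extended vertical and horizontal linear complementarity problems, Linear Algebra Appl. 223–224 (1995) 695–715.

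[16] H. Väliaho, $P_*$-matrices are just sufficient, Linear Algebra Appl. 239 (1996) 103–108.

[17] R.W. Cottle, J.-S. Pang, V. Venkateswaran, Sufficient matrices and the linear complementarity problem, Linear Algebra Appl. 114–115 (1989) 231–249.

[18] M. Lubin, J.P. Vielma, I. Zadik, Mixed-integer convex representability, Math. Oper. Res. 47 (2022) 720–749.

[19] J.J. Júdice, F.M. Pires, A block principal pivoting algorithm for large-scale strictly monotone linear complementarity problems, Comput. Oper. Res. 21 (1994) 587–596.

[20] K.G. Murty, Note on a Bard-type scheme for solving the complementarity problem, Opsearch 11 (1974) 123–130.

[21] B. Chen, P.T. Harker, A non-interior-point continuation method for linear complementarity problems, SIAM J. Matrix Anal. Appl. 14 (1993) 1168–1190.

[22] F. Mezzadri, E. Galligani, Splitting methods for a class of horizontal linear complementarity problems, J. Optim. Theory Appl. 180 (2019) 500–517.

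[23] V.D. Blondel, Y. Nesterov, Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices, SIAM J. Matrix Anal. Appl. 31 (2009) 865–876.
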